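\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,algorithm,float}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Os}{\mathrm{O}_*}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Minimax Regret of Sleeping Competing Bandits: A Phase Transition at $K=\sqrt{T}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Minimax Regret of Sleeping Competing Bandits}
\institute{}
\maketitle

\begin{abstract}
In \emph{Sleeping Competing Bandits}, a platform matches $N$ players to $K$ arms whose availability changes over $T$ rounds, and each player's regret is measured against a stable matching of the current market. Uba and Yamaguchi showed that, when $K=\mathrm{O}(\log T)$ and $K$ is large relative to $N$, the optimal player-pessimal regret has order $NK\log T/\Delta^2$, where $\Delta$ is the minimum reward gap. We determine what happens without this restriction on $K$. For $4\le N\le K$, $\Delta\le 1/(2N)$, and $T/K$ sufficiently large in terms of $N$ and $\Delta$, the minimax regret, player-optimal or player-pessimal, is
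\[
\mathrm{\Theta}\left(\frac{\sqrt N K}{\Delta}\log\frac TK+\frac{NK}{\Delta^2}\max\Bigl\{0,\log\frac{T}{K^2}\Bigr\}\right).
\]
Thus the known rate is correct up to $K=T^{1/2-\varepsilon}$, whereas for $K\ge\sqrt T$ the coefficient $N/\Delta^2$ drops to its square root. This happens although every policy still plays $\mathrm{\Omega}(NK\log(T/K)/\Delta^2)$ unstable matchings on some instance.
\end{abstract}

\section{Introduction}
In the stochastic Multi-Armed Bandit (MAB) problem, an arm that is worse than the best one by $\Delta$ must be sampled about $\log T/\Delta^2$ times. Each sample costs only $\Delta$, so the arm contributes about $\log T/\Delta$ to the regret~\cite{lai,auer}.

\emph{Competing Bandits}~\cite{liu} place several learners in a two-sided market and compare their rewards with those in a stable matching~\cite{gale}. Here the player who explores need not be the player who pays. A sample that costs the explorer $\Delta$ may displace another player, who loses a constant. For this reason the known regret bounds scale as $1/\Delta^2$, and this dependence is unavoidable in a fixed market~\cite{liu,sankararaman}.

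Uba and Yamaguchi~\cite{uba} introduced \emph{Sleeping Competing Bandits}, in which the available players and arms change arbitrarily. For players with comparable numbers of rounds and $K=\mathrm{O}(\log T)$, they proved a lower bound of $\mathrm{\Omega}(N(K-N+1)\log T/\Delta^2)$ for consistent policies and a player-pessimal upper bound of $\mathrm{O}(NK\log T/\Delta^2)$. Their player-optimal upper bound is $\mathrm{O}(NK^2\log T/\Delta^2)$.

Their motivating example, however, is food delivery, where new orders keep arriving. In such a market $K$ grows with $T$, and the assumption $K=\mathrm{O}(\log T)$ fails. We ask how far the bounds of~\cite{uba} can be improved once this assumption is removed.

The answer changes at $K=\sqrt T$. With few arms, overlooking a single good arm is too expensive, so every player must test every arm. With many arms, one overlooked arm is affordable, and many overlooked arms can be detected by random spot checks. Since stable regret is a signed sum, a player found to have lost out can be repaid in other rounds.

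\subsection{Main Contributions}
Throughout, we write
\[
\Lambda=\log(T/K),\qquad \Gamma=\max\{0,\log(T/K^2)\}.
\]
The following results hold once $T/K$ exceeds a threshold that depends only on $N$ and $\Delta$. The lower bounds assume $4\le N\le K$ and $\Delta\le1/(2N)$.

\begin{itemize}
\item \textbf{Regret Lower Bounds:}
Every policy has worst-case player-pessimal regret $\mathrm{\Omega}(\sqrt NK\Lambda/\Delta)$ (Theorem~\ref{thm:sqrt}). In our construction a weighted sum of the regrets is large, so no compensation among the players helps. We also prove a bound of $\mathrm{\Omega}(NK\Gamma/\Delta^2)$ (Theorem~\ref{thm:few}). Both use unit capacities, one fixed ranking of the players, and players who are always available.

\item \textbf{Regret Upper Bounds:}
We give a polynomial-time algorithm with player-optimal regret $\mathrm{O}(\sqrt NK\Lambda/\Delta+NK\Gamma/\Delta^2)$ for arbitrary availability, capacities, and rankings (Theorem~\ref{thm:upper}). For $K\ge\sqrt T$, this is smaller than the expression in the \emph{lower} bound of~\cite{uba} by a factor of order at least $\sqrt N/\Delta$. No analysis that counts unstable rounds can give this bound, because their number remains $\mathrm{\Omega}(NK\Lambda/\Delta^2)$ (Theorem~\ref{thm:sqrt}).

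\item \textbf{Phase Transition:}
The bounds match up to absolute constants for both notions of regret (Corollary~\ref{cor:main}). For $K=\lceil T^\kappa\rceil$ with $0<\kappa<1$ and large $T$, the minimax regret is
\[
\mathrm{\Theta}\left(\Bigl((1-\kappa)\frac{\sqrt N}{\Delta}+\max\{0,1-2\kappa\}\frac{N}{\Delta^2}\Bigr)K\log T\right).
\]
\end{itemize}

\section{Related Work}
\subsection{Single-Player Bandits with Changing Arms}
Sleeping bandits~\cite{kleinberg} and mortal bandits~\cite{chakrabarti} let the set of arms change for one learner. In stochastic sleeping bandits the regret is $\mathrm{O}(K\log T/\Delta)$~\cite{kleinberg}. Our result shows that a market with $K\ge\sqrt T$ recovers this dependence on $\Delta$.

\subsection{Vector Payoffs and Partial Feedback}
Our algorithm borrows several ideas. Controlling a vector of regrets through a changing linear objective is Blackwell approachability~\cite{blackwell}, which we implement with exponential weights~\cite{freund}. Agrawal and Devanur~\cite{agrawal} combined such weights with optimism in bandits. Importance-weighted spot checks come from label-efficient prediction~\cite{label}, and our feedback has the one-sided character of apple tasting~\cite{apple}. The additional difficulty here is that the target payoff is never observed. It is a discontinuous function of the means of arms that may disappear in the next round.

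\subsection{Competing Bandits}
For a fixed market, Sankararaman, Basu, and Sankararaman~\cite{sankararaman} proved a lower bound of $\mathrm{\Omega}(N\log T/\Delta^2+K\log T/\Delta)$, which is attained for serial dictatorships~\cite{wang}. Kong and Li~\cite{kong} obtained player-optimal regret $\mathrm{O}(K\log T/\Delta^2)$ in general markets. Basu~\cite{basu} gave lower bounds on the number of unstable rounds. Xu, Ma, Weng, and Xia~\cite{xu} used weighted regrets to describe how the scheduling of exploration divides regret among the players of a fixed serial dictatorship. In their setting every eligible pair still needs order $\log T/\Delta^2$ samples.

Lin, Mauras, Perchet, and Merlis~\cite{lin} allow new arms in every round under a linear reward model, and their gap-dependent bounds scale as $1/\Delta^2$. Markets with monetary transfers are studied in~\cite{cen,jagadeesan}. We use neither features nor transfers. The closest work is~\cite{uba}, whose model and regret definitions we keep.

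\section{Model and Proposed Methods}
\subsection{Basic Notation and Definitions}
There are players $p_1,\dots,p_N$, arms $a_1,\dots,a_K$, and $T$ rounds. At the start of round $t$, the platform sees the available players $\mathcal P_t$ and arms $\mathcal A_t$. It also sees each available arm's positive capacity and strict ranking of $\mathcal P_t$. This \emph{schedule} is arbitrary, but it is fixed before play begins.

Let $E_t=\mathcal P_t\times\mathcal A_t$. A \emph{matching} is a subset of $E_t$ that uses each player at most once and respects the capacities. The platform plays a matching $m_t$. For each $e\in m_t$ it observes an independent Bernoulli reward with unknown mean $\mu_e\in(0,1)$. An instance has \emph{gap at least $\Delta$} if, in every round, the means of each available player on any two available arms differ by at least $\Delta$. In that case
\[
|E_t|\le N(1+1/\Delta)\le D:=\lceil 2N/\Delta\rceil .
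\]

For numbers $y_e$ indexed by pairs and a matching $M$, let $y(M)\in\mathbb R^N$ be the vector whose coordinate $y_i(M)$ is the number on the pair of $M$ containing $p_i$, or $0$ if there is none. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

\subsection{Definitions of Regret}
A pair \emph{blocks} a matching if its player prefers its arm to the player's current assignment, and the arm has a free seat or prefers that player to one of its partners. For $F\subseteq E_t$, a matching $M\subseteq F$ is \emph{stable in $F$} if no pair of $F$ blocks it. Let $B_t$ and $\underline B_t$ be the player-optimal and player-pessimal stable matchings in $E_t$.

\begin{definition}[Stable Regrets~\cite{uba}]
The player-optimal and player-pessimal stable regrets of $p_i$ are
\[
\overline R_i=\sum_{t=1}^T\E[\mu_i(B_t)-\mu_i(m_t)],\qquad
\underline R_i=\sum_{t=1}^T\E[\mu_i(\underline B_t)-\mu_i(m_t)].
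\]
\end{definition}

\begin{definition}[Minimax Regrets]
Let $\overline R^*=\inf\sup\max_i\overline R_i$. The infimum is over randomized policies, which may depend on $N,K,T,\Delta$, and the supremum is over instances with gap at least $\Delta$. Define $\underline R^*$ likewise. Clearly $\underline R^*\le\overline R^*$.
\end{definition}

\subsection{Proposed Methods}
Let $\GS(F,y)$ be the output of the player-proposing Gale--Shapley algorithm in the current round when only the pairs of $F$ are acceptable and the players rank them by the scores $y$. All ties, here and below, are broken by a fixed rule. A score $y_e$ is \emph{accurate} if $|y_e-\mu_e|<\Delta/2$. We skip rounds with $E_t=\emptyset$, and we set
\begin{gather*}
n=\Bigl\lfloor\frac{4\Lambda}{\Delta^2}\Bigr\rfloor+1,\qquad
\sigma=\frac1\Lambda,\qquad
\theta=\frac{13}{K\sigma^{D+1}},\\
\lambda=\min\Bigl\{1,\frac{K}{\theta T}\Bigr\},\qquad
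d=\Bigl\lceil\frac{2}{\Delta^2}\log\frac{2D}{\lambda\sigma}\Bigr\rceil .
\end{gather*}
The algorithm below is meant for $K>T^{1/3}$. A simple rule handles smaller $K$ in the proof of Theorem~\ref{thm:upper}.

\subsubsection{UCB and LCB}
Each pair has two separate lists of observations, its \emph{main samples} and its \emph{side samples}. Only the first $Nn$ main samples are kept. If $e$ has $s\ge1$ main samples with mean $\hat\mu_e$, let
\[
[\LCB_e,\UCB_e]=\bigl[\hat\mu_e-\sqrt{\Lambda/s},\ \hat\mu_e+\sqrt{\Lambda/s}\,\bigr]\cap[0,1].
\]
For $s=0$ the interval is $[0,1]$. Let $W_e=\UCB_e-\LCB_e$.

\subsubsection{Envelopes}
The algorithm keeps a vector $Z\in\mathbb R^N$, initially zero, that estimates what each player is owed. It updates $Z$ in randomly chosen \emph{audit} rounds. An audit needs to know $B_t$, but the arms may vanish right after round $t$, so the samples must be collected beforehand.

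For this purpose each pair holds an \emph{envelope}. A new envelope is empty, has a counter equal to zero, and is independently declared \emph{live} with probability $\sigma$. Only live envelopes collect samples, which keeps the cost low. An envelope has no influence on $Z$ until an audit opens it, and it is then replaced. This keeps each audit independent of the past.

\subsubsection{Awake Centralized Audit Algorithm}
Algorithm~\ref{alg:main} turns $Z$ into weights on the players. It explores only if a matching with a poorly known pair might compete, in weighted value, with the stable matching of the well-known pairs. The vector $\alpha_t$ is the part of the regret that is not entered in $Z$.

\begin{algorithm}[H]
\caption{AC-AUDIT Algorithm (round $t$)}\label{alg:main}
\begin{enumerate}
\item Let $w_{t,i}=e^{Z_i/K}/\sum_j e^{Z_j/K}$. Let $G_t$ be the set of pairs in $E_t$ with at least $n$ main samples, and let $S_t=\GS(G_t,\hat\mu)$. If $G_t\ne E_t$, let $M_t$ maximize $\ip{w_t}{\UCB(M)}$ over the matchings $M\not\subseteq G_t$.
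\item If $G_t=E_t$ or $\ip{w_t}{\UCB(M_t)}\le\ip{w_t}{\LCB(S_t)}-2\sigma$ (Exploitation Round), set
\[
\lambda_t=\lambda,\qquad Q_t=S_t,\qquad \alpha_t=-\sigma\mathbf 1 .
\]
Otherwise (Exploration Round), let $M'_t\in\{M_t,S_t\}$ maximize $\ip{w_t}{\UCB(\cdot)}$, let $Q_t$ be $M_t$ or $M_t'$ according to a fair coin, and set
\[
\lambda_t=1,\qquad \alpha_t=W(M_t)+W(M'_t)+2\sigma\mathbf 1 .
\]
\item With probability $\lambda_t$, let $\tilde m_t=Q_t$. Otherwise obtain $\tilde m_t$ from Algorithm~\ref{alg:side}.
\item Using a fresh coin, do one of the following.
\begin{itemize}
\item \emph{Regular}, with probability $1/2$. Play $\tilde m_t$. Store the rewards as main samples in an exploration round, and as side samples if Algorithm~\ref{alg:side} was called.
\item \emph{Reserved}, with probability $1/2-\theta\lambda_t$. Take a pair $e\in E_t$ whose envelope has the smallest counter. If the counter is below $n$, increase it by one. If it was increased and the envelope is live, play $\{e\}$ and put the reward in the envelope (a \emph{probe}). If there is no probe, play $\tilde m_t$.
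\item \emph{Audit}, with probability $\theta\lambda_t$. If all envelopes of $E_t$ are live, compute $\hat B_t=\GS(E_t,y)$, where $y_e$ is the mean of the envelope of $e$ ($0$ if empty). If moreover this is an exploration round or $\hat B_t\not\subseteq G_t$, draw a uniform sign $\epsilon$, play $\hat B_t$ if $\epsilon=1$ and $Q_t$ otherwise, observe the reward vector $r\in\{0,1\}^N$, and set
\[
Z\leftarrow Z+\frac{2\epsilon r-\alpha_t}{\theta\sigma^{|E_t|}} .
\]
In all other cases play $\tilde m_t$. At the end of every audit, replace all envelopes of $E_t$ by new ones.
\end{itemize}
Rewards for which no use is specified are discarded.
\end{enumerate}
\end{algorithm}

We can afford about $K$ audits, so each one stands for $T/K$ rounds, while the weights react to changes of size $K$. When $K$ is below about $\sqrt T$, a single audit would move the weights too much. We therefore scale exploitation rounds down by $\lambda$ and fill the remaining time with the following procedure.

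\begin{algorithm}[H]
\caption{Side Procedure}\label{alg:side}
\begin{enumerate}
\item If some $e\in E_t$ has fewer than $d$ side samples, return $\{e\}$.
\item Let $C$ consist of $G_t$ and the pairs of $E_t$ with at least $n$ side samples. Let $y_e$ be $\hat\mu_e$ on $G_t$, the mean of the first $n$ side samples on $C\setminus G_t$, and the mean of the first $d$ side samples on $E_t\setminus C$.
\item Starting from $F=E_t$, repeat $F\leftarrow C\cup\GS(F,y)$ until $F$ stops shrinking. Return $\GS(F,y)$.
\end{enumerate}
\end{algorithm}

Each round takes polynomial time. In particular, $M_t$ is found by solving one maximum-weight matching problem for each forced pair in $E_t\setminus G_t$.

\section{Regret Lower Bounds}\label{sec:lower}
In this section $4\le N\le K$ and $\Delta\le1/(2N)$. The latter condition is mild, since any market with $N$ simultaneously available arms has $\Delta<1/(N-1)$. The bounds hold even for policies that know the schedule. The standard inequalities that we use are stated in Appendix~\ref{ap:basics}.

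Both theorems use one family of instances. As in~\cite{uba}, competitors test a sequence of variable arms at the expense of a victim. We add helpers whose gains almost cancel the victim's loss, and we hide the sign of the difference.

\textbf{Common Settings.}
Let $J=\lfloor N/4\rfloor\ge N/7$, $H=\lfloor K/4\rfloor\ge K/7$, and $L=\lfloor T/H\rfloor\ge T/K$. We name $2J+1$ of the players as \emph{competitors} $p_1,\dots,p_J$, \emph{helpers} $q_1,\dots,q_J$, and a \emph{victim} $p_*$. Every arm has capacity one and ranks the players in this order, followed by the remaining players in a fixed order. All players are always available.

There are $H$ phases of $L$ rounds. In phase $h$, the available arms are the fixed arms $f_1,\dots,f_J,f'_1,\dots,f'_J$ and two new arms $v_h,u_h$. This uses $2J+2H\le K$ arms. No arm is available after the last phase.

\textbf{Unknown Player Preferences.}
Each phase has a type $\tau_h\in\{0,1,\dots,J\}$. The parameters $(\gamma,\delta)$ are either $(2\Delta,\Delta/\sqrt J)$ or $(1/4,0)$. Each named player has two good arms:
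\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
Player & \multicolumn{2}{l}{Good arms and their means}\\
\midrule
$p_j$ & $f_j$: $1/2$ & $v_h$: $1/2+\Delta$ if $\tau_h=j$, and $1/2-\Delta$ otherwise\\
$q_j$ & $f_j$: $1/2+2J\Delta$ & $f'_j$: $1/2$\\
$p_*$ & $v_h$: $1/2+\gamma$ & $u_h$: $1/2-\delta$ if $\tau_h=0$, and $1/2+\delta$ otherwise\\
\bottomrule
\end{tabular}
\end{center}
The player's other $2J$ available arms have means $\Delta,2\Delta,\dots,2J\Delta$. Each remaining player has means $\Delta,\dots,(2J+2)\Delta$. These values are assigned in the same way in every phase, regardless of the types. Since $2J\Delta\le1/4$ and $\delta\le\Delta\le1/8$, the gap is at least $\Delta$.

The arms share one ranking, so the stable matching is unique and is obtained by letting the players choose in order. In type $0$, it contains $(p_*,v_h)$ and all pairs $(p_j,f_j)$ and $(q_j,f'_j)$. In type $j$, three named players move: $p_j$ takes $v_h$, $q_j$ takes $f_j$, and $p_*$ takes $u_h$.

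\begin{theorem}\label{thm:sqrt}
Let $T/K$ be sufficiently large in terms of $N$ and $\Delta$. For every policy, there is an instance with gap at least $\Delta$ on which
\[
\max_i\underline R_i\ge\frac{\sqrt NK\Lambda}{5000\,\Delta}.
\]
There is also such an instance on which the expected number of rounds with an unstable matching is at least $NK\Lambda/(5000\,\Delta^2)$.
\end{theorem}

\begin{proof}
Take $(\gamma,\delta)=(2\Delta,\Delta/\sqrt J)$. Draw the types independently, with probability $1/2$ for type $0$ and $1/(2J)$ for each other type. Let $Y_h$ be the number of rounds of phase $h$ in which $p_*$ is not matched to $v_h$. Let $X_h=Y_h$ if $\tau_h=0$, and $X_h=L-Y_h$ otherwise. Every round counted by $X_h$ has an unstable matching.

\textbf{Number of Mistakes.}
Condition on the history before phase $h$, which is independent of $\tau_h$. Let $\PP_j$ be the law of the phase under type $j$, let $\nu=\E_0[Y_h]$, and let $\xi$ be the conditional expectation of $X_h$. Then $\xi\ge\nu/2$.

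Types $0$ and $j$ differ only on $(p_j,v_h)$ and $(p_*,u_h)$. These pairs can be played only in rounds counted by $Y_h$, and at most one competitor holds $v_h$ in a round. By \eqref{eq:decomp} and \eqref{eq:kl},
\[
\frac1J\sum_{j=1}^J\KL(\PP_0\|\PP_j)\le\frac{11\Delta^2\nu}{J}+11\delta^2\nu=22\delta^2\nu\le44\delta^2\xi .
\]
By \eqref{eq:bh} and Jensen's inequality,
\[
\xi\ge\frac{L}{4J}\sum_{j=1}^J\bigl(\PP_0(Y_h>L/2)+\PP_j(Y_h\le L/2)\bigr)\ge\frac L8\,e^{-44\delta^2\xi}.
\]
If $\xi<\log L/(88\delta^2)$, this gives $\xi>\sqrt L/8$, a contradiction for large $L$. Therefore
\begin{equation}\label{eq:mistakes}
\sum_{h=1}^H\E[X_h]\ge\frac{H\Lambda}{88\delta^2}=\frac{HJ\Lambda}{88\Delta^2}\ge\frac{NK\Lambda}{5000\,\Delta^2}.
\end{equation}
Some choice of types attains this average, which proves the second claim.

\textbf{Regret Analysis.}
Give weight $1/J$ to each competitor and helper, weight $1$ to $p_*$, and weight $0$ to everyone else. The weights sum to $3$. Let $V(M)$ be the weighted sum of the means in $M$. The stable matching has value $V_0=3/2+2\Delta$ in type $0$, and $V_0+\delta+\Delta/J$ in every other type.

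Suppose that $p_j$ does not hold $v_h$. Then $p_j$ and $q_j$ receive at most $1$ together: either $p_j$ holds $f_j$ and both receive at most $1/2$, or they receive at most $1/4$ and $3/4$. If $p_j$ holds $v_h$, they receive at most $1+2J\Delta$ in type $0$, and at most $1+2J\Delta+\Delta$ in any type. This leaves two cases.
\begin{itemize}
\item If $p_*$ holds $v_h$, then $V(M)\le 1+(1/2+2\Delta)=V_0$.
\item Otherwise $V(M)\le(1+2\Delta)+(1/2-\delta)=V_0-\delta$ in type $0$, and likewise $V(M)\le V_0+\delta+\Delta/J$ in the other types.
\end{itemize}
So the weighted regret is nonnegative in every round, and it is at least $\delta$ in every round counted by $X_h$. By \eqref{eq:mistakes}, some choice of types satisfies
\[
\max_i\underline R_i\ge\frac{\delta}{3}\cdot\frac{H\Lambda}{88\delta^2}=\frac{H\sqrt J\Lambda}{264\,\Delta}\ge\frac{\sqrt NK\Lambda}{5000\,\Delta}.
\]
This proves the first claim. \qed
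\end{proof}

The next theorem is a minimax version of the argument for \cite[Theorem~2]{uba}. It shows how large $K$ can be before that argument stops working.

\begin{theorem}\label{thm:few}
Let $T/K^2$ be sufficiently large in terms of $N$ and $\Delta$. For every policy, there is an instance with gap at least $\Delta$ on which
\[
\max_i\underline R_i\ge\frac{NK\Gamma}{5000\,\Delta^2}.
\]
\end{theorem}

\begin{proof}
Take $(\gamma,\delta)=(1/4,0)$, and let $R$ be the largest regret over all players and all choices of types. Let $n_{h,j}$ count the plays of $(p_j,v_h)$.

Let $\PP_0$ be the law of the play when all types are $0$. The stable partner of $p_*$ is then always its best arm, and $p_*$ loses at least $1/4$ whenever a competitor holds $v_h$. Hence $\E_0[n_{h,j}]\le4R/(HJ)$ for some $(h,j)$.

Let $\PP'$ be the law after changing $\tau_h$ to $j$. The stable partner of $p_j$ is always its best arm, and $p_j$ loses at least $\Delta$ in each round of phase $h$ in which it does not hold $v_h$. Hence $\Delta\,\E'[L-n_{h,j}]\le R$. Markov's inequality and \eqref{eq:decomp}--\eqref{eq:kl} give
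\[
\frac{4R}{\Delta L}\ge\PP_0(n_{h,j}>L/2)+\PP'(n_{h,j}\le L/2)\ge\frac12\exp\Bigl(-\frac{44\Delta^2R}{HJ}\Bigr).
\]
Suppose that $R<HJ\Gamma/(88\Delta^2)$. Since $L\ge T/K=Ke^{\Gamma}$, we obtain
\[
\frac{NK\Gamma}{88\Delta^2}>R\ge\frac{\Delta L}{8}e^{-\Gamma/2}\ge\frac{\Delta K}{8}e^{\Gamma/2},
\]
which is false for large $\Gamma$. Thus $R\ge HJ\Gamma/(88\Delta^2)\ge NK\Gamma/(5000\,\Delta^2)$. \qed
\end{proof}

\section{Regret Upper Bounds}\label{sec:upper}
In this section $N\ge1$ and $\Delta\in(0,1)$ are arbitrary. The notation $\Os(\cdot)$ hides factors that depend only on $N$ and $\Delta$, and $\Lambda$ is sufficiently large in terms of these two parameters.

We first prove five lemmas for the case $K>T^{1/3}$. In this case $K>e^{\Lambda/2}$. Also $\log(1/\lambda)\le\Gamma+\Os(\log\Lambda)$ and $\Gamma\le\Lambda$. Hence
\begin{equation}\label{eq:param}
\sigma\le\frac12,\qquad \theta\le\frac1n\le\frac14,\qquad
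d\le\frac{2\Gamma}{\Delta^2}+\Os(\log\Lambda)\le n\le\frac{5\Lambda}{\Delta^2}.
\end{equation}
In particular $\sigma n=\Os(1)$, and a round is reserved with probability at least $1/4$.

The first lemma is the familiar fact that deleting unused pairs can only help the players (compare~\cite{kesten}).

\begin{lemma}\label{lem:restrict}
Let $M\subseteq F'\subseteq F\subseteq E_t$. If $M$ is stable in $F$ and $y$ is accurate on $F'$, then $\GS(F',y)$ is stable in $F'$ and $\mu(\GS(F',y))\ge\mu(M)$.
\end{lemma}
\begin{proof}
Accurate scores induce the true rankings, so $\GS(F',y)$ is the player-optimal stable matching in $F'$. No pair of $F'$ blocks $M$, so $M$ is also stable in $F'$. \qed
\end{proof}

\textbf{Probability Space.}
We draw all rewards in advance, in independent tables of i.i.d.\ Bernoulli entries. Each pair has a main table, a side table, an audit table, and a table of discarded rewards. Each envelope has its own table and a bit that says whether it is live. A reward is the next unread entry of the table for its intended use. This does not change the law of the process, because the use is chosen before the reward is seen.

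Let $\F_t$ be generated by the following data from the rounds before $t$: the coins of Steps 2--4, the entries read from main and audit tables, and the bits and tables of the envelopes already replaced. By induction on $t$, these data determine $Z$, the main samples, the counters, and the times of replacement. Indeed, a counter advances whether or not its envelope is live, a reserved round stores no main sample, and the output of Algorithm~\ref{alg:side} affects none of these quantities. This gives two facts.
\begin{description}
\item[(F1)] The counters and everything computed in Steps 1--2, except the coin that selects $Q_t$, are $\F_t$-measurable.
\item[(F2)] Given $\F_t$, the side tables and the bits and tables of the current envelopes are independent and have their original distributions.
\end{description}

For the analysis we define $\hat B_t$ in every round, using the first $\ell$ table entries of an envelope with counter $\ell$, whether it is live or not. This agrees with the algorithm whenever it computes $\hat B_t$. Given $\F_t$, the matching $\hat B_t$ is independent of the bits. Let $\eta_t=\PP(\hat B_t\ne B_t\mid\F_t)$.

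Call round $t$ \emph{valid} if $\LCB_e\le\mu_e\le\UCB_e$ for all $e\in E_t$, and let $\chi_t$ be the indicator that it is not valid. Then $\chi_t$ is $\F_t$-measurable. In a valid round $\hat\mu$ is accurate on $G_t$, because $\sqrt{\Lambda/n}<\Delta/2$. By Lemma~\ref{lem:restrict},
\begin{equation}\label{eq:dominate}
\mu(S_t)\ge\mu(B_t)\quad\text{if round $t$ is valid and }B_t\subseteq G_t .
\end{equation}

We repeatedly use the following counting argument. If each round of some kind causes an event with conditional probability at least $\rho$, and the event occurs at most $X$ times in total, then the expected number of such rounds is at most $\E[X]/\rho$.

\begin{lemma}\label{lem:count}
The expected number of exploration rounds is at most $4NKn$. The expected numbers of audits, probes, and invalid rounds are $\Os(K)$, and $\sum_t\E[\eta_t]=\Os(K)$.
\end{lemma}
\begin{proof}
With probability at least $1/4$, an exploration round is regular and plays $M_t$. It then adds a main sample to a pair that has fewer than $n$, which can happen at most $NKn$ times. This proves the first claim.

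The expected number of audits is therefore at most $\theta(4NKn+\lambda T)\le(4N+1)K$. Each audit creates at most $D$ envelopes. So the total number $A$ of envelopes satisfies $\E[A]\le NK+D(4N+1)K=\Os(K)$. Counters are increased at most $nA$ times, and by (F2) each increase is a probe with conditional probability $\sigma$. The expected number of probes is thus at most $\sigma n\,\E[A]=\Os(K)$.

By \eqref{eq:hoeffding} and a union bound over pairs and sample sizes, $\E[\chi_t]\le2DNn\,e^{-2\Lambda}$. Since $T=Ke^\Lambda$, the sum over $t$ is $\Os(K)$.

Finally, let $\ell_t$ be the smallest counter on $E_t$. If all envelope means are accurate then $\hat B_t=B_t$, so $\eta_t\le2De^{-\ell_t\Delta^2/2}$ by (F2) and \eqref{eq:hoeffding}. A round with $\ell_t=\ell<n$ moves a counter from $\ell$ to $\ell+1$ with probability at least $1/4$. This happens at most once per envelope, so the expected number of such rounds is at most $4\E[A]$. Hence
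\[
\sum_t\E[\eta_t]\le 8D\,\E[A]\sum_{\ell\ge0}e^{-\ell\Delta^2/2}+2DTe^{-2\Lambda}=\Os(K),
\]
where the last term covers the rounds with $\ell_t=n$. \qed
\end{proof}

Let $x_t=\E[\mu(Q_t)\mid\F_t]$. Let $I_t=1$ if $t$ is an exploration round or $B_t\not\subseteq G_t$, and $I_t=0$ otherwise. The audits estimate the vector
\[
g_t=\lambda_tI_t\bigl(\mu(B_t)-x_t-\alpha_t\bigr).
\]
The next lemma is the main step. In a valid round where $g_t$ is nonzero, its weighted average is strictly negative, and this margin pays for the variance of the audits.

\begin{lemma}\label{lem:ledger}
For every player $p_i$, we have $\sum_t\E[g_{t,i}]\le\Os(K)$.
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:margin}
\ip{w_t}{\mu(B_t)-x_t-\alpha_t}\le-\sigma\quad\text{if round $t$ is valid and }I_t=1 .
\end{equation}
We omit the index $t$. In an exploitation round with $I=1$ we have $B\not\subseteq G$, so
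\[
\ip{w}{\mu(B)}\le\ip{w}{\UCB(M)}\le\ip{w}{\mu(S)}-2\sigma .
\]
Since $x=\mu(S)$ and $\alpha=-\sigma\mathbf 1$, this is \eqref{eq:margin}.

In an exploration round, let $U=\ip{w}{\UCB(M')}$. Then $\ip{w}{\mu(B)}\le U$. This follows from the choice of $M$ if $B\not\subseteq G$, and from \eqref{eq:dominate} otherwise. Moreover,
\[
U\le\ip{w}{\mu(M')+W(M')},\qquad
U\le\ip{w}{\mu(M)+W(M)+W(M')}+2\sigma .
\]
The first inequality follows from validity, and so does the second if $M'=M$. If $M'=S$, the second follows from $U=\ip{w}{\LCB(S)+W(S)}$ and the failed test $\ip{w}{\LCB(S)}<\ip{w}{\UCB(M)}+2\sigma$. Averaging the two inequalities gives
\[
U\le\ip{w}{x+W(M)+W(M')}+\sigma=\ip{w}{x+\alpha}-\sigma,
\]
which proves \eqref{eq:margin}.

Let $Z_t$ be the value of $Z$ at the start of round $t$, and let $z_t=Z_{t+1}-Z_t$. Define $\hat I_t$ like $I_t$, with $\hat B_t$ in place of $B_t$. By (F2), given $\F_t$ and $\hat B_t$, an update occurs with probability $\theta\lambda_t\sigma^{|E_t|}\hat I_t$. Given an update, $2\epsilon r$ has mean $\mu(\hat B_t)-x_t$, and $\|2\epsilon r-\alpha_t\|_\infty\le5$. Consequently,
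\begin{align}
\E[z_t\mid\F_t,\hat B_t]&=\lambda_t\hat I_t\bigl(\mu(\hat B_t)-x_t-\alpha_t\bigr),\label{eq:mean}\\
\frac{1}{2K}\E\bigl[\|z_t\|_\infty^2\mid\F_t,\hat B_t\bigr]&\le\frac{25\lambda_t\hat I_t}{2K\theta\sigma^{D}}\le\sigma\lambda_t\hat I_t .\label{eq:var}
\end{align}

Consider the potential $\Phi(Z)=K\log\sum_ie^{Z_i/K}$. By Hoeffding's lemma,
\[
\Phi(Z_{t+1})-\Phi(Z_t)=K\log\sum_iw_{t,i}e^{z_{t,i}/K}\le\ip{w_t}{z_t}+\frac{\|z_t\|_\infty^2}{2K}.
\]
By \eqref{eq:mean} and \eqref{eq:var}, the expectation of the right-hand side given $\F_t$ and $\hat B_t$ is at most
\[
\lambda_t\hat I_t\bigl(\ip{w_t}{\mu(\hat B_t)-x_t-\alpha_t}+\sigma\bigr).
\]
This is always at most $2$. By \eqref{eq:margin}, it is at most $0$ if the round is valid and $\hat B_t=B_t$. Since $Z_i\le\Phi(Z)$ and $\Phi(0)=K\log N$,
\[
\E[Z_{T+1,i}]\le K\log N+2\sum_t\E[\chi_t+\eta_t].
\]
The right-hand side of \eqref{eq:mean} equals $g_t$ when $\hat B_t=B_t$, and both vectors have coordinates in $[-4,2]$. Thus $\sum_t\E[g_{t,i}]\le\E[Z_{T+1,i}]+6\sum_t\E[\eta_t]$. Lemma~\ref{lem:count} completes the proof. \qed
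\end{proof}

The factor $\sqrt N/\Delta$ comes from the part of the regret that is not entered in $Z$.

\begin{lemma}\label{lem:width}
For every player $p_i$,
\[
\E\Bigl[\sum_{t\ \mathrm{exploration}}\alpha_{t,i}\Bigr]\le\frac{72\sqrt NK\Lambda}{\Delta}+\Os(K).
\]
\end{lemma}
\begin{proof}
The terms $2\sigma$ contribute at most $8\sigma NKn=\Os(K)$. An exploration round is regular with probability $1/2$, and $Q_t$ is chosen by a fair coin. So the expected sum of $W_i(M_t)+W_i(M'_t)$ is four times the expected sum of $W_i(Q_t)$ over the regular exploration rounds.

Consider such a round in which $p_i$ is matched, and let $s$ be the number of main samples of its pair. Each value $s<Nn$ occurs at most once per arm. These rounds contribute at most
\[
K\Bigl(1+\sum_{s=1}^{Nn-1}2\sqrt{\Lambda/s}\Bigr)\le K+4K\sqrt{\Lambda Nn}.
\]
A round with $s=Nn$ contributes at most $2\sqrt{\Lambda/(Nn)}$. The expected number of regular exploration rounds is at most $2NKn$, so these rounds add at most $4K\sqrt{\Lambda Nn}$. After multiplying by four, the total is at most $4K+32K\sqrt{\Lambda Nn}$. The claim follows from $n\le5\Lambda/\Delta^2$ and $32\sqrt5<72$. \qed
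\end{proof}

Say that a call of Algorithm~\ref{alg:side} \emph{fails} if its output $M$ does not satisfy $\mu(M)\ge\mu(B_t)$. Let $T^{\circ}$ be the number of exploitation rounds with $B_t\not\subseteq G_t$.

\begin{lemma}\label{lem:side}
The expected number of failed calls is at most
\[
2NKd+\lambda\sigma\,\E[T^\circ]+\Os(K).
\]
\end{lemma}
\begin{proof}
Call a pair \emph{misleading} if the mean of the first $d$ entries of its side table is not accurate. By \eqref{eq:hoeffding}, this has probability at most $\lambda\sigma/D$. We bound the expected numbers of four kinds of calls.
\begin{enumerate}
\item \emph{The call returns in Step 1.} With probability $1/2$ the round is regular and adds one of the first $d$ side samples of a pair. This gives at most $2NKd$ calls.
\item \emph{The round is invalid, or the mean of the first $n$ side-table entries of some $e\in E_t$ is not accurate.} By Lemma~\ref{lem:count} and \eqref{eq:hoeffding}, this gives at most $\Os(K)+2DTe^{-2\Lambda}=\Os(K)$ calls.
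\item \emph{The output contains a misleading pair with fewer than $n$ side samples.} Even given all the tables, the round is regular with probability $1/2$, and that pair then gains a side sample. This gives at most $2n\cdot NK\lambda\sigma/D=\Os(K)$ calls.
\item \emph{$B_t\not\subseteq G_t$ and $E_t$ contains a misleading pair.} Calls occur only in exploitation rounds. By (F2), the second condition has probability at most $\lambda\sigma$ given $\F_t$. By (F1), this gives at most $\lambda\sigma\,\E[T^\circ]$ calls.
\end{enumerate}
We show that no other call fails. If $E_t$ has no misleading pair, then $y$ is accurate on $E_t$. The first matching computed in Step 3 is then $B_t$, and by Lemma~\ref{lem:restrict} each later one is at least as good for every player.

If $E_t$ has a misleading pair, then $B_t\subseteq G_t\subseteq C$, since the call is not of the fourth kind. The final set is $F=C\cup M$, where $M$ is the output. The scores are accurate on $C$ because the call is not of the second kind, and on $M\setminus C$ because it is not of the third. Lemma~\ref{lem:restrict}, applied to $B_t\subseteq F\subseteq E_t$, gives $\mu(M)\ge\mu(B_t)$. \qed
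\end{proof}

\begin{theorem}\label{thm:upper}
Let $T/K$ be sufficiently large in terms of $N$ and $\Delta$. There is a policy such that, on every instance with gap at least $\Delta$, every player $p_i$ has
\[
\overline R_i\le\frac{72\sqrt NK\Lambda}{\Delta}+\frac{8NK\Gamma}{\Delta^2}+\Os(K\log\Lambda).
\]
\end{theorem}
\begin{proof}
Suppose first that $K\le T^{1/3}$, so that $\Lambda\le2\Gamma$. Whenever an available pair has fewer than $n$ samples, play one such pair alone. Otherwise play $\GS(E_t,y)$, where $y_e$ is the mean of the first $n$ samples. By \eqref{eq:hoeffding}, the regret is at most
\[
NKn+2DTe^{-2\Lambda}\le 8NK\Gamma/\Delta^2+\Os(K).
\]

For $K>T^{1/3}$, use Algorithm~\ref{alg:main}. We have $m_t=\tilde m_t$ except in probes and audits. By Lemma~\ref{lem:count}, replacing $m_t$ with $\tilde m_t$ changes the regret by $\Os(K)$.

In an exploration round, the regret of $\tilde m_t$ has conditional expectation
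\[
\mu_i(B_t)-x_{t,i}=g_{t,i}+\alpha_{t,i}.
\]
In an exploitation round, the choice $\tilde m_t=Q_t$ contributes
\[
\lambda\bigl(\mu_i(B_t)-\mu_i(S_t)\bigr)\le g_{t,i}-\lambda\sigma I_t+\chi_t .
\]
This follows from the definition of $g_t$ when $I_t=1$, and from \eqref{eq:dominate} when $I_t=0$. A call of Algorithm~\ref{alg:side} contributes at most $1$ if it fails and at most $0$ otherwise.

We now sum over $t$. The terms $-\lambda\sigma I_t$ of the exploitation rounds add up to $-\lambda\sigma T^\circ$, which cancels the middle term of Lemma~\ref{lem:side}. Therefore
\[
\overline R_i\le\sum_t\E[g_{t,i}]+\E\Bigl[\sum_{t\ \mathrm{exploration}}\alpha_{t,i}\Bigr]+2NKd+\Os(K).
\]
Lemmas~\ref{lem:ledger} and~\ref{lem:width} and the bound on $d$ in \eqref{eq:param} give the theorem. \qed
\end{proof}

\begin{corollary}\label{cor:main}
For every $N\ge4$ and $0<\Delta\le1/(2N)$, there is a number $L_0$ such that all $K\ge N$ and $T\ge L_0K$ satisfy
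\[
10^{-4}\,\Psi\le\underline R^*\le\overline R^*\le73\,\Psi,
\qquad\text{where}\quad
\Psi=\frac{\sqrt NK\Lambda}{\Delta}+\frac{NK\Gamma}{\Delta^2}.
\]
\end{corollary}
\begin{proof}
For large $\Lambda$, the last term in Theorem~\ref{thm:upper} is at most $\sqrt NK\Lambda/\Delta$. This gives the upper bound. If $\Gamma$ is large enough for Theorem~\ref{thm:few}, the lower bound follows from Theorems~\ref{thm:sqrt} and~\ref{thm:few}. Otherwise $\Gamma=\Os(1)$, so for large $\Lambda$ the first term of $\Psi$ is the larger one, and Theorem~\ref{thm:sqrt} suffices. \qed
\end{proof}

\section{Conclusion}
We have determined the minimax regret of sleeping competing bandits up to absolute constants when $T/K$ is large. The rate $NK\log T/\Delta^2$ of~\cite{uba} cannot be improved for $K\le T^{1/2-\varepsilon}$. For $K\ge\sqrt T$ it can be improved to $\sqrt NK\log(T/K)/\Delta$, and no further.

The result has three limitations. The algorithm is given $K$, $T$, and a lower bound on the gap. Its analysis needs a schedule fixed in advance, since an adaptive environment could detect live envelopes. The threshold $L_0$ obtained from the proof is exponential in a polynomial of $N/\Delta$. We leave open whether these limitations can be removed, and in particular what the minimax regret is when each arm lives for only about $1/\Delta^2$ rounds.

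\appendix
\section{Standard Tools}\label{ap:basics}
\textbf{Hoeffding's Bounds~\cite{hoeffding}.}
If $\bar X$ is the mean of $s$ independent Bernoulli variables with mean $\mu$, then for $x>0$,
\begin{equation}\label{eq:hoeffding}
\PP(|\bar X-\mu|\ge x)\le2e^{-2sx^2}.
\end{equation}
Hoeffding's lemma states that $\log\E[e^X]\le\E[X]+b^2/2$ whenever $|X|\le b$.

\textbf{Change of Measure.}
Let $\PP$ and $\PP'$ be the laws of the play of one policy on two instances with the same schedule and with means $\mu$ and $\mu'$. Let $n_e$ count the plays of $e$, and let $\mathrm{kl}$ denote the Bernoulli Kullback--Leibler divergence. The divergence decomposition \cite[Lemma~15.1]{lattimore} and the Bretagnolle--Huber inequality \cite[Theorem~14.2]{lattimore} give, for every event $\mathcal E$,
\begin{gather}
\KL(\PP\|\PP')=\sum_e\E[n_e]\,\mathrm{kl}(\mu_e,\mu'_e),\label{eq:decomp}\\
\PP(\mathcal E)+\PP'(\mathcal E^c)\ge\tfrac12e^{-\KL(\PP\|\PP')}.\label{eq:bh}
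\end{gather}
For $0\le x\le1/8$,
\begin{equation}\label{eq:kl}
\mathrm{kl}\bigl(\tfrac12-x,\tfrac12+x\bigr)=2x\log\frac{1+2x}{1-2x}\le\frac{8x^2}{1-2x}\le11x^2 .
\end{equation}

\textbf{Gale--Shapley Theorem~\cite{gale}.}
For strict preferences, arbitrary capacities, and any set of acceptable pairs, the player-proposing algorithm returns a stable matching that every player weakly prefers to every other stable matching.

\end{document}
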